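# Fukushima's Outer Approximation Algorithm without Slater's Condition: Exact Step Size Conditions and the Best Rate for Predetermined Steps

Claude

*Autonomous unpublished manuscript*

We study Fukushima's noncumulative outer approximation algorithm for maximizing a linear function over a compact convex set under nonsmooth convex constraints. The problem is assumed feasible, no constraint qualification is imposed, and the step sizes are fixed in advance. We find the necessary and sufficient condition on the step sizes for the algorithm to have an optimal accumulation point on every such problem. We then give one explicit, nonmonotone step size sequence for which, for every $N$, a convex combination of two of the first $N$ iterates has constraint violation and objective shortfall $O(\sqrt{\log N/N})$. In the worst case, no predetermined step sizes and no convex combination improve this order, even in three dimensions. No nonincreasing infinite sequence of step sizes achieves the worst-case rate $o(N^{-1/3})$.

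---

CUTTING PLANE methods such as that of Kelley [1960] collect linearizations of the constraints as they proceed. Fukushima [1983] showed that the linearizations at the current point are enough, provided that a proximal term is added to the objective. His theorem assumes Slater's condition and step sizes that tend to zero with divergent sum. It concludes that the algorithm either stops at an optimal solution or has an optimal accumulation point. It gives no rate, and the paper reports slow convergence with the steps $1/k$.

The method was later carried over to variational inequalities by Fukushima [1986], and to paramonotone operators by Bello Cruz and Iusem [2010]. Cegielski et al. [2013] and Gibali et al. [2017] do without Slater's condition, but their strong monotonicity assumptions exclude a linear objective. These results are asymptotic and use vanishing steps. Rates are known for related methods. Those of Nedić [2011] and Nedić and Necoara [2019] rest on an error bound for the constraints. Zhang et al. [2024] obtain the order $N^{-1/2}$ independently of Lagrange multipliers, for smooth constraints and a damped linearization. The switching method of Polyak [1967] also has that order (see Nesterov [2004]), but it chooses each step according to the observed constraint values.

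This paper determines what Fukushima's own algorithm can do when its step sizes are fixed in advance. Theorem 1 removes Slater's condition from his theorem and replaces his step size condition by a weaker one that is necessary and sufficient. Theorem 2 shows that the best worst-case error in the convex hull of $N$ iterates has the exact order

$$\sqrt{\log\min\{\Lambda,N\}\,/\,N},$$

where $\Lambda\ge5$ bounds the Lagrange multiplier of the normalized problem and $\Lambda=\infty$ is allowed. Theorem 3 finds the worst-case error of every nonincreasing step size sequence up to an absolute constant. It shows that an infinite sequence must raise its steps again and again in order to beat $N^{-1/3}$. All negative results use problems in three variables that satisfy Slater's condition. In the lower bounds on the rate, the problem depends on $N$ and on the steps.

Several of our tools are borrowed. The summation of distance inequalities is the classical analysis of the subgradient method (Nesterov [2004]). The minimax combination of objective and constraint values is used in the constrained level method of Lemaréchal et al. [1995]. Geometrically decreasing steps appear in Goffin [1977] and Johnstone and Moulin [2020], where they exploit growth conditions. Zhu et al. [2026] prove lower bounds over the convex hull of the iterates for the projected subgradient method.

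## 1. PROBLEM AND ASSUMPTIONS

The problem under study is

$$(P)\qquad \text{Maximize}\quad cx\qquad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,\qquad x\in X,$$

where $c\neq0$, each $g_i:R^n\to R$ is convex, and $X\subset R^n$ is compact and convex. We assume only that the feasible set $S$ is nonempty. The optimal value is denoted by $f^*$ and the optimal set by $S^*$.

We call $(P)$ *normalized* if $\|c\|=1$, the diameter of $X$ is at most 1, and all subgradients of the $g_i$ at points of $X$ have norm at most 1. This is only a choice of units. Let $D>0$ bound the diameter of $X$, and let $L_i>0$ bound the subgradients of $g_i$ on $X$ (Rockafellar [1970], Theorem 24.7). Dividing $x$ by $D$, $g_i$ by $L_iD$ and $c$ by $\|c\|$ normalizes the problem. The algorithm below is unchanged if its steps are multiplied by $\|c\|/D$. From now on $(P)$ is normalized.

The constraint violation and the error of a point $x\in X$ are

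$$v(x)=\max\{0,g_1(x),\dots,g_m(x)\},\qquad e(x)=\max\{v(x),\ f^*-cx\}.$$

Thus $e(x)=0$ exactly when $x\in S^*$. On $X$ we have $0\le v(x)\le1$ and $|f^*-cx|\le1$.

For $0<\Lambda<\infty$, let $\mathcal P(\Lambda)$ be the class of normalized problems such that

$$cx-f^*\le\Lambda v(x),\qquad\forall x\in X. \tag{1}$$

Let $\mathcal P(\infty)$ be the class of all normalized problems.

*Remark.* Suppose that $\hat x\in X$ satisfies $g_i(\hat x)\le-\eta<0$ for all $i$. Then $(\eta x+v(x)\hat x)/(\eta+v(x))$ is feasible for every $x\in X$, which gives (1) with $\Lambda=1/\eta$.

## 2. ALGORITHM

Given positive numbers $t_1,t_2,\dots$, Fukushima's algorithm is the following.

*Step 1.* Take any $x^1\in X$ and put $k=1$.

*Step 2.* Take any $\gamma_i^k\in\partial g_i(x^k)$, $i=1,\dots,m$. Let $x^{k+1}$ maximize $t_kcx-\frac12\|x-x^k\|^2$ over

$$T_k=\{x\in X;\ g_i(x^k)+\gamma_i^k(x-x^k)\le0,\ i=1,\dots,m\}.$$

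*Step 3.* Stop if $x^{k+1}=x^k$. Otherwise replace $k$ by $k+1$ and return to Step 2.

We have $S\subset T_k$, and $x^{k+1}$ is the projection of $x^k+t_kc$ on $T_k$. Hence

$$(x^k+t_kc-x^{k+1})(z-x^{k+1})\le0,\qquad\forall z\in T_k. \tag{2}$$

If the algorithm stops, then $x^k\in T_k$, so $x^k$ is feasible. By (2) it maximizes $cx$ over $T_k$, so it is optimal. In that case we put $x^j=x^k$ for all $j>k$, which is what Step 2 would produce with the same subgradients. A *run* is any infinite sequence $\{x^k\}$ obtained in this way.

Fukushima's condition on the steps is

$$\lim_{k\to\infty}t_k=0,\qquad\sum_{k=1}^\infty t_k=\infty. \tag{3}$$

Write $\bar t_k=\min\{t_k,1\}$, and call a finite set of consecutive positive integers an *interval*. We shall also use the condition

$$\sup_{I}\ \frac{\sum_{k\in I}\bar t_k}{1+\sum_{k\in I}\bar t_k^{\,2}}=\infty, \tag{4}$$

where $I$ ranges over all intervals. Neither condition is affected when all steps are multiplied by a positive constant. Taking $I=\{1,\dots,N\}$ shows that (3) implies (4). The converse is false: (4) holds if $t_k=k^{-1/2}$ except at the powers of two, where $t_k$ may be arbitrary.

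The best rate will come from the following steps. For $0<\epsilon\le1$ and an integer $J\ge0$, the *sweep* $\Sigma(\epsilon,J)$ is the finite sequence

$$\epsilon,\dots,\epsilon,\quad \epsilon/2,\dots,\epsilon/2,\quad\dots,\quad 2^{-J}\epsilon,\dots,2^{-J}\epsilon,$$

in which each value is repeated $\lceil\epsilon^{-2}\rceil$ times. The *restarted sequence* is the concatenation of $\Sigma(2^{-p},p)$ for $p=1,2,\dots$. It satisfies (3).

## 3. CONVERGENCE

For $\alpha\in[0,1]$, define the penalty function

$$\Phi_\alpha(x)=(1-\alpha)v(x)+\alpha(f^*-cx).$$

Our first lemma says that a single run satisfies the basic inequality of the subgradient method for all these functions at once, with steps $t_k/\alpha$.

**LEMMA 1.** *Let $0<\alpha\le1$, $z\in S^*$ and $s=t_k/\alpha$. Then*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2s\,\Phi_\alpha(x^k)+s^2. \tag{5}$$

*Proof.* Put $d=\|x^{k+1}-x^k\|$. By (2),

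$$2t_k(f^*-cx^{k+1})\le\|x^k-z\|^2-\|x^{k+1}-z\|^2-d^2.$$

Since $x^{k+1}\in T_k$, we have $g_i(x^k)\le\gamma_i^k(x^k-x^{k+1})\le d$, so $v(x^k)\le d$. Also $f^*-cx^k\le f^*-cx^{k+1}+d$. Therefore

$$\Phi_\alpha(x^k)\le d+\alpha(f^*-cx^{k+1}).$$

Multiplying by $2s$ and using $2sd\le s^2+d^2$ gives (5). ∎

In what follows, $R_k=\|x^k-z\|^2$ for a fixed $z\in S^*$. Note that $0\le R_k\le1$.

**LEMMA 2.** *For each $\delta>0$ there is an $\alpha\in(0,1]$ such that $\Phi_\alpha(x)\ge\alpha^2$ whenever $x\in X$ and $\operatorname{dist}[x,S^*]\ge\delta$.*

*Proof.* Otherwise there are points $y^j\in X$ with $\operatorname{dist}[y^j,S^*]\ge\delta$ and $\Phi_{1/j}(y^j)<1/j^2$. Then $f^*-cy^j<1/j$ and $(1-1/j)v(y^j)<2/j$. So every accumulation point of $\{y^j\}$ is optimal, which is impossible because $X$ is compact. ∎

All our negative results come from one family of *test problems*. The parameters are an integer $M\ge1$ and numbers $0<H\le1/4$ and $\theta,\zeta\in[0,H]$. Put

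$$\mu=\frac1{5\sqrt M},\qquad\rho=\frac{1-5\mu^2}{1+5\mu^2}.$$

For $x=(u,w,h)\in R^3$, let $q(x)=\max\{h+\theta w,\ 2h-\zeta w\}$. The test problem is

$$\text{Maximize}\quad h\qquad\text{subject to}\quad g(x)=\tfrac12\big(|u|+\mu q(x)\big)\le0,\qquad x\in X,$$

where $X=\{|u|\le H,\ 0\le w\le\frac12,\ |h|\le H\}$.

This problem is normalized, and $(0,0,-H)$ is a Slater point. On $X$ we have $h\le q(x)\le2H$. The origin is feasible, so $f^*=0$. If $\theta>0$, the origin is the only optimal solution. If $\zeta=0$, then $h\le q(x)/2\le g(x)/\mu$, so the problem belongs to $\mathcal P(5\sqrt M)$.

We always start at $x^1=(0,\frac12,H)$, and we write $x^k=(u_k,w_k,h_k)$ and $q_k=q(x^k)$. Iteration $k$ is called *low* if $h_k<(\theta+\zeta)w_k$, and *high* otherwise. Put $(a_k,b_k)=(1,\theta)$ at a low iteration and $(a_k,b_k)=(2,-\zeta)$ at a high one, so that $q_k=a_kh_k+b_kw_k$. Let $\sigma_k=1$ if $u_k\ge0$ and $\sigma_k=-1$ otherwise. We always choose the subgradient $\frac12(\sigma_k,\mu b_k,\mu a_k)$. The linearized constraint is then

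$$\sigma_ku+\mu(a_kh+b_kw)\le0. \tag{6}$$

The next lemma shows, in particular, that $w$ can decrease only at low iterations.

**LEMMA 3.** *In a test problem, suppose that $w_1,\dots,w_k\ge1/4$. Then $q_1,\dots,q_{k+1}>0$, and there is a number $\lambda_k$ such that*

$$w_{k+1}=\min\{\tfrac12,\ w_k-\mu b_k\lambda_k\},\qquad h_{k+1}=\min\{H,\ h_k+t_k-\mu a_k\lambda_k\}, \tag{7}$$

$$\mu\min\{H,\rho q_k\}\le\lambda_k\le4\mu H, \tag{8}$$

$$q_{k+1}\ge\min\{2H-\zeta/2,\ \rho(q_k+t_k)\}. \tag{9}$$

*Proof.* We use induction with the additional hypothesis that $q_k>0$ and $|u_k|\le\mu q_k$. This holds for $k=1$. Omit the subscript on $a,b,\sigma$, and put $\ell(x)=ah+bw$. For $\lambda\ge0$, the point

$$x(\lambda)=\big(u_k-\sigma\lambda,\ \min\{\tfrac12,w_k-\mu b\lambda\},\ \min\{H,h_k+t_k-\mu a\lambda\}\big)$$

minimizes $\frac12\|x-x^k-t_kc\|^2+\lambda(\sigma u+\mu\ell(x))$ over the set $Y=\{w\le\frac12,\ h\le H\}\supset X$. The function $\ell(x(\lambda))$ is continuous and nonincreasing, and $\ell(x(0))\ge q_k>0$. Hence the equation

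$$\lambda=|u_k|+\mu\ell(x(\lambda))$$

has a solution $\lambda_k>0$. Write $x'=(u',w',h')=x(\lambda_k)$ and $\ell'=\ell(x')$. The equation says that (6) holds with equality at $x'$. So $x'$ is the projection of $x^k+t_kc$ on the part of $Y$ that satisfies (6). It remains to check that $x'\in X$ and to prove the estimates.

At a low iteration $\ell'\le H+\theta/2$, and at a high one $w'\ge w_k>0$. In both cases $\ell'\le2H$. Therefore

$$\lambda_k\le\mu(q_k+\ell')\le4\mu H,\qquad w'\ge\tfrac14-4\mu^2H\theta>0.$$

If $h'=H$, then $\ell'\ge H$ and $q(x')\ge2H-\zeta/2$. If $h'<H$, we use $bw'\ge b(w_k-\mu b\lambda_k)$ and $a^2+b^2\le5$ to get

$$\ell'\ge q_k+at_k-\mu(a^2+b^2)\lambda_k\ge q_k+t_k-5\mu^2(q_k+\ell').$$

This gives $q(x')\ge\ell'\ge\rho(q_k+t_k)$.

In either case $\ell'>0$. It follows that $h'\ge-\theta/2\ge-H$ and $|u'|=\mu\ell'\le H$. Thus $x'\in X$, and $x^{k+1}=x'$. Finally, $\lambda_k\ge\mu\ell'$ gives the lower bound in (8), and $|u_{k+1}|=\mu\ell'\le\mu q_{k+1}$ completes the induction. ∎

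**LEMMA 4.** *If (4) fails, there is a test problem with $\theta>0$ in which $w_k\ge1/4$ for all $k$.*

*Proof.* There is a $B\ge1$ such that $\sum_I\bar t_i\le B(1+\sum_I\bar t_i^{\,2})$ for every interval $I$. Call an index $i$ *long* if $\bar t_i\ge1/(2B)$, and let $V(I)$ be the sum of $\bar t_i$ over the long indices in $I$. Since $\sum_I\bar t_i^{\,2}\le V(I)+\sum_I\bar t_i/(2B)$, we have

$$\sum_{i\in I}\bar t_i\le2B(1+V(I)). \tag{10}$$

Take $M=1$, $H=1/4$, $\zeta=1/(12B)$ and $\theta=\zeta/(300B)$. Then $\mu=1/5$ and $\rho=2/3$. Suppose that $w_1,\dots,w_k\ge1/4$. For $i\le k$,

$$\mu\lambda_i\le h_i-h_{i+1}+\bar t_i. \tag{11}$$

For $t_i\le1$ this follows from (7). For $t_i>1$, the left side is at most $1/25$ by (8), and the right side is at least $1/2$.

By (9), $q_{i+1}\ge\bar t_i/4$ for $i\le k$. If $i$ is long, this is at least $3\zeta/2$. At a low iteration, on the other hand, $q<(2\theta+\zeta)/2\le3\zeta/2$. So if $i<k$ is long, iteration $i+1$ is high, and (8) gives

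$$\mu\zeta\lambda_{i+1}\ge\zeta\bar t_i/150. \tag{12}$$

We now show that $w_{k+1}\ge1/4$. We may assume that $w_{k+1}<1/2$. Let $p\le k$ be the last index with $w_p=1/2$, and let $I=\{p,\dots,k\}$. By (7), $w_{i+1}=w_i-\mu b_i\lambda_i$ for $i\in I$. We bound the decrease at low iterations by (10) and (11), and the increase at high iterations by (12). The result is

$$\tfrac12-w_{k+1}\le\theta\Big(\tfrac12+2B(1+V(I))\Big)-\frac{\zeta}{150}\big(V(I)-1\big)=\frac\theta2+\frac\zeta{75}<\frac14.\qquad∎$$

We are now in a position to prove the convergence theorem.

**THEOREM 1.** *Let $\{t_k\}$ be a sequence of positive numbers.*

*(i) Every run on every feasible problem $(P)$ has an optimal accumulation point if and only if (4) holds.*

*(ii) Every run on every feasible problem $(P)$ has only optimal accumulation points if and only if (3) holds.*

*Both conditions remain necessary for problems in $R^3$ that have one piecewise linear constraint, have a box for $X$, and satisfy Slater's condition.*

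*Proof.* (i) Necessity follows from Lemma 4. For sufficiency, suppose that a run has no optimal accumulation point. Then there are $\delta>0$ and $k_0$ such that $\operatorname{dist}[x^k,S^*]\ge\delta$ for $k\ge k_0$. With $\alpha$ from Lemma 2,

$$2\alpha\bar t_k\le R_k-R_{k+1}+3\bar t_k^{\,2}/\alpha^2,\qquad k\ge k_0.$$

For $t_k\le1$ this follows from (5), and for $t_k>1$ it follows from $R_k-R_{k+1}\ge-1$. Hence every interval $I$ satisfies

$$2\alpha\sum_I\bar t_k\le2k_0+1+3\alpha^{-2}\sum_I\bar t_k^{\,2},$$

so (4) fails.

(ii) Given Lemmas 1 and 2, sufficiency follows by a standard argument. Assume (3), fix $\delta>0$, and take $\alpha$ from Lemma 2. Put $d_k=\operatorname{dist}[x^k,S^*]$. For all large $k$ we have $t_k/\alpha\le\min\{\alpha^2,\delta^2\}$. For these $k$, apply (5) with the point of $S^*$ nearest to $x^k$. Since $\Phi_\alpha\ge-1$, we obtain

$$d_{k+1}^2\le d_k^2-\alpha t_k\quad\text{if }d_k\ge\delta,\qquad\qquad d_{k+1}^2\le4\delta^2\quad\text{if }d_k<\delta.$$

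As $\sum t_k=\infty$, the second case must occur, and from then on $d_k\le2\delta$. Thus $d_k\to0$.

Conversely, if $\sum t_k<\infty$, then (4) fails and Lemma 4 applies. If $t_k$ does not tend to zero, take the test problem with $M=1$, $H=1/4$ and $\theta=\zeta=0$. By Lemma 3, $w_k=1/2$ for all $k$, and $g(x^{k+1})\ge\mu q_{k+1}/2\ge\bar t_k/40$. So some accumulation point is infeasible. ∎

## 4. RATE OF CONVERGENCE

We begin with an upper bound, in which the steps of each order of magnitude take care of one penalty function. We read $1/(2\Lambda+2)$ as $0$ when $\Lambda=\infty$.

**LEMMA 5.** *Let $(P)$ belong to $\mathcal P(\Lambda)$, let $0<\epsilon\le1$, and let the integer $J\ge0$ satisfy*

$$2^{-J}\le\max\{\epsilon,\ 1/(2\Lambda+2)\}. \tag{13}$$

*Suppose that for each $j=0,\dots,J$ there is an interval $I_j\subset\{1,\dots,N\}$ with*

$$\max_{k\in I_j}t_k\le2^{-j}\epsilon,\qquad\sum_{k\in I_j}t_k\ge2^{-j}/\epsilon. \tag{14}$$

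*Then in every run, some convex combination $y$ of two of the points $x^1,\dots,x^N$ satisfies $e(y)\le3\epsilon$.*

*Proof.* Let $y^j$ minimize $\Phi_{2^{-j}}$ among the points $x^k$, $k\in I_j$. The numbers $s_k=2^jt_k$, $k\in I_j$, are at most $\epsilon$, and their sum is at least $1/\epsilon$. Summing (5) over $I_j$ gives

$$\Phi_{2^{-j}}(y^j)\le\frac{1+\sum s_k^2}{2\sum s_k}\le\epsilon. \tag{15}$$

We claim that

$$\min_j\Phi_\alpha(y^j)\le3\epsilon,\qquad\forall\alpha\in[0,1]. \tag{16}$$

If $\alpha\ge2^{-J}$, choose $j\in\{0,\dots,J\}$ with $2^{-j}\le\alpha\le2^{1-j}$. Since $v\ge0$, the quotient $\Phi_\alpha(x)/\alpha$ is nonincreasing in $\alpha$. So (15) gives $\Phi_\alpha(y^j)\le2\epsilon$.

For $\alpha<2^{-J}$ it suffices to show that $\Phi_0(y^J)=v(y^J)\le3\epsilon$, because $\Phi_\alpha$ is affine in $\alpha$. By (15),

$$v(y^J)\le\epsilon+2^{-J}\big(v(y^J)+cy^J-f^*\big).$$

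If $2^{-J}\le\epsilon$, the last term is at most $2\epsilon$. If $2^{-J}\le1/(2\Lambda+2)$, it is at most $v(y^J)/2$ by (1). This proves (16).

By (16) and the minimax theorem for matrix games, there are weights $\omega_j\ge0$ with sum 1 such that $\sum\omega_jv(y^j)\le3\epsilon$ and $\sum\omega_j(f^*-cy^j)\le3\epsilon$. Hence the linear program

$$\text{maximize}\quad\sum_j\omega_j\,cy^j\qquad\text{subject to}\quad\sum_j\omega_jv(y^j)\le3\epsilon,\quad\sum_j\omega_j=1,\quad\omega\ge0 \tag{17}$$

has value at least $f^*-3\epsilon$. A basic optimal solution has at most two positive weights. Since $v$ is convex, the corresponding point $y=\sum\omega_jy^j$ satisfies $e(y)\le3\epsilon$. ∎

*Remark.* Neither the choice of $y^j$ nor problem (17) requires $f^*$. So $y$ can be computed from $J+1$ stored points, and these points never enter the subproblems.

We turn to lower bounds. Fix $t_1,\dots,t_N$. For an integer $M\ge1$ and a number $\theta>0$, put

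$$K(M,\theta)=\{k;\ M<k\le N,\ \ t_{k-M}+\dots+t_{k-1}<2\theta\},$$

$$A(M,\theta)=\theta\sum_{k\in K(M,\theta)}\min\{t_k,2\theta\}.$$

**LEMMA 6.** *Let $0<\theta\le1/8$ and $A(M,\theta)\le1/5$. In the test problem with these $M$ and $\theta$, and with $H=\theta$ and $\zeta=0$, every convex combination $x$ of $x^1,\dots,x^N$ satisfies*

$$e(x)\ge\frac{\theta}{80\sqrt M}.$$

*Proof.* Let $k\le N$ and suppose that $w_1,\dots,w_k\ge1/4$. We show that $w_{k+1}\ge1/4$.

By (9), $q_{i+1}\ge\rho\min\{2\theta,q_i+t_i\}$ for $i\le k$. Iterating, we get

$$q_i\ge\rho^{\,i-p}\min\{2\theta,\ q_p+t_p+\dots+t_{i-1}\},\qquad1\le p\le i\le k.$$

Now $q_1=2\theta$ and $\rho^M\ge1-10\mu^2M>1/2$. Taking $p=\max\{1,i-M\}$, we find that $q_i\ge\theta$ for every $i\le k$ outside $K(M,\theta)$. At a low iteration, however, $q_i<2\theta w_i\le\theta$. Thus every low iteration $i\le k$ belongs to $K(M,\theta)$.

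Put $\psi_i=\min\{0,h_i-\theta w_i\}$ for $i\le k+1$. At a high iteration $\psi_i=0$. At a low iteration $\psi_i=q_i-2\theta w_i\ge-\theta$. Hence $\psi_{i+1}-\psi_i\le0$ if $i$ is high. If $i\le k$ is low, then

$$\psi_{i+1}-\psi_i+(1-\theta^2)\mu\lambda_i\le\min\{t_i,2\theta\}.$$

Here the bound $t_i$ comes from (7). The bound $2\theta$ comes from $\psi_{i+1}-\psi_i\le\theta$ and from (8), which gives $\mu\lambda_i\le\theta$. Summing over $i\le k$ and using (7) again, we obtain

$$\frac12-w_{k+1}=\theta\sum_{i\le k,\ i\text{ low}}\mu\lambda_i\le\frac{A(M,\theta)+\theta^2}{1-\theta^2}<\frac14.$$

It follows by induction that every convex combination $x=(u,w,h)$ of $x^1,\dots,x^N$ has $w\ge1/4$. If $h\le-\theta/8$, then $e(x)\ge\theta/8$. Otherwise

$$e(x)\ge g(x)\ge\frac\mu2(h+\theta w)\ge\frac{\mu\theta}{16}=\frac\theta{80\sqrt M}.\qquad∎$$

To escape Lemma 6, the steps must make $A(M,\theta)$ large on many scales. The following covering argument shows that this takes many iterations, however the steps are arranged.

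**LEMMA 7.** *For all positive $t_1,\dots,t_N$, all $\nu>0$ and all integers $J\ge1$,*

$$\sum_{j=0}^{J-1}A(4^j,2^j\nu)\le\frac{32}{3}\nu^2N.$$

*Proof.* Let $U$ be the union of the sets $K(4^j,2^j\nu)$, $0\le j<J$. For $k\in U$, take the largest $j<J$ with $k\in K(4^j,2^j\nu)$, and put $M(k)=4^j$ and $\theta(k)=2^j\nu$. By summing a geometric series, we see that the left side is at most

$$\sum_{k\in U}2\theta(k)\min\{t_k,2\theta(k)\}. \tag{18}$$

We split $U$ into groups. Among the remaining indices with the largest value of $M(k)$, select the largest index $k$. Remove, as one group, all remaining indices in $\{k-M(k),\dots,k\}$. Repeat until no index remains.

Each index $i$ in the group of $k$ has $\theta(i)\le\theta(k)$. So the group contributes to (18) at most

$$2\theta(k)\big(t_{k-M(k)}+\dots+t_{k-1}+2\theta(k)\big)\le8\theta(k)^2=8\nu^2M(k).$$

List the selected indices as $k_1<\dots<k_p$, and put $k_0=0$ and $M(k_0)=0$. We claim that

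$$M(k_i)\le k_i-k_{i-1}+\tfrac14M(k_{i-1}),\qquad i=1,\dots,p.$$

For $i=1$ this holds because $k_1>M(k_1)$. Let $i>1$. If $M(k_i)<M(k_{i-1})$, the claim holds because both numbers are powers of four. Otherwise $k_i$ was selected before $k_{i-1}$ and did not remove it, so $k_i-k_{i-1}>M(k_i)$.

Summing the claim gives $\sum_iM(k_i)\le4N/3$, and the lemma follows. ∎

These lemmas give the optimal rate.

**THEOREM 2.** *Let $N\ge2$ and $5\le\Lambda\le\infty$, and put $r=\log_2\min\{\Lambda,N\}$.*

*(i) There are steps, depending only on $N$ and $\Lambda$, such that in every run on every problem in $\mathcal P(\Lambda)$, a convex combination $y$ of two of $x^1,\dots,x^N$ satisfies*

$$e(y)\le10\sqrt{r/N}.$$

*(ii) For any positive steps $t_1,\dots,t_N$, there are a problem in $\mathcal P(\Lambda)$, with $n=3$, $m=1$ and a Slater point, and a run such that every convex combination $y$ of $x^1,\dots,x^N$ satisfies*

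$$e(y)\ge\frac1{1280}\sqrt{r/N}.$$

*(iii) With the restarted sequence, in every run on every normalized feasible problem and for every $N\ge2$, a convex combination $y$ of two of $x^1,\dots,x^N$ satisfies*

$$e(y)\le7\sqrt{(\log_2N)/N}.$$

*Proof.* (i) Put $\epsilon=\sqrt{10r/N}$. Since $e\le1$ on $X$, we may assume that $\epsilon\le1$. Let $J\ge0$ be the least integer satisfying (13). As $\min\{1/\epsilon,2\Lambda+2\}\le4\cdot2^r$, we have $J+1\le r+4\le5r$. The sweep $\Sigma(\epsilon,J)$ therefore has length

$$(J+1)\lceil\epsilon^{-2}\rceil\le10r/\epsilon^2=N.$$

Use any steps that begin with this sweep. Its constant blocks satisfy (14), so Lemma 5 gives $e(y)\le3\epsilon\le10\sqrt{r/N}$.

(ii) Put $J=\lceil r/4\rceil$ and $\nu=\frac18\sqrt{J/N}$. Then $16^{J-1}\le\min\{\Lambda,N\}$. Together with $\Lambda\ge5$, this gives

$$J4^{J-1}\le N,\qquad5\cdot2^{J-1}\le\Lambda.$$

By Lemma 7, some $j<J$ satisfies $A(4^j,2^j\nu)\le32\nu^2N/(3J)=1/6$. The first displayed inequality shows that $2^j\nu\le1/8$. So Lemma 6 applies with $M=4^j$ and $\theta=2^j\nu$, and yields

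$$e(y)\ge\nu/80\ge\sqrt{r/N}/1280.$$

The second displayed inequality shows that the test problem belongs to $\mathcal P(\Lambda)$.

(iii) For $N<8$ the bound exceeds 1. For $N\ge8$, let $p\ge1$ be the number of sweeps completed within the first $N$ steps. Sweep $i$ has length $(i+1)4^i$, so

$$2^{p+2}\le(p+1)4^p\le N<\sum_{i=1}^{p+1}(i+1)4^i\le\frac{16}3(p+2)4^p.$$

Lemma 5, with $\Lambda=\infty$, $\epsilon=2^{-p}$ and $J=p$, gives

$$e(y)\le3\cdot2^{-p}\le\sqrt{48(p+2)/N}\le7\sqrt{(\log_2N)/N}.\qquad∎$$

*Remark.* The logarithmic dependence on $\Lambda$ cannot be obtained with a constant step $t$. Let $5\le\Lambda\le N^{1/3}$. If $t\le(N\Lambda)^{-1/2}$, apply Lemma 6 with $M=1$ and $\theta=\min\{1/8,1/(5Nt)\}$. Otherwise apply it with $M=\lfloor\Lambda/5\rfloor^2$ and $\theta=\min\{1/8,Mt/2\}$, for which $K(M,\theta)$ is empty. In both cases the error on a problem in $\mathcal P(\Lambda)$ is at least an absolute constant times $\sqrt{\Lambda/N}$.

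## 5. APPLICATION

In this section we apply the preceding results to nonincreasing step sizes, which are the usual choice. For a given sequence $\{t_k\}$, define

$$E_N=\sup\ \min\{e(y)\mid y\in\operatorname{co}\{x^1,\dots,x^N\}\},$$

where the supremum is over all normalized feasible problems and all runs. Call $\epsilon\in(0,1]$ *admissible* for $N$ if

$$\sum_{k\le N,\ t_k\le2^{-j}\epsilon}t_k\ \ge\ 2^{-j}/\epsilon,\qquad j=0,1,\dots,\lceil\log_2(1/\epsilon)\rceil. \tag{19}$$

Let $\epsilon_N$ be the infimum of the admissible numbers, with $\epsilon_N=1$ if there are none.

**THEOREM 3.** *Let $\{t_k\}$ be a nonincreasing infinite sequence of positive numbers.*

*(i) For every $N$, $\ \epsilon_N/1280\le E_N\le3\epsilon_N$.*

*(ii) For infinitely many $N$, $\ E_N\ge N^{-1/3}/2560$.*

*(iii) If $t_k=k^{-2/3}$, then every run on every normalized feasible problem satisfies $\min_{k\le N}e(x^k)\le6N^{-1/3}$ for every $N$.*

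*Proof.* (i) By monotonicity, the indices in each sum (19) form an interval. So the upper bound follows from Lemma 5 and from $e\le1$.

If $0<\epsilon<\epsilon_N$, then (19) fails for some $j$, and $2^j<2/\epsilon$. Put $M=4^j$ and $\theta=2^j\epsilon/16\le1/8$. For $k\in K(M,\theta)$, monotonicity gives $Mt_k<2\theta$, so $t_k<2^{-j}\epsilon$. Therefore $A(M,\theta)\le\theta2^{-j}/\epsilon=1/16$, and Lemma 6 gives $E_N\ge\epsilon/1280$.

(ii) The last and the first inequalities in (19) show that every admissible $\epsilon$ satisfies

$$t_N\le\epsilon^2,\qquad\sum_{k\le N}t_k\ge1/\epsilon. \tag{20}$$

Suppose that $\epsilon_N<N^{-1/3}/2$ for all large $N$. The first part of (20) gives $t_N\le N^{-2/3}/4$ for all large $N$, so $\sum_{k\le N}t_k\le\frac34N^{1/3}+O(1)$. The second part gives $\sum_{k\le N}t_k\ge2N^{1/3}$, a contradiction. The assertion now follows from (i).

(iii) Put $\epsilon=2N^{-1/3}$, which we may assume to be at most 1. On the interval $I=\{k;\ N/2\le k\le N\}$ we have $t_k\le\epsilon^2$ and $\sum_It_k\ge1/\epsilon$. Suppose that $e(x^k)>3\epsilon$ for all $k\in I$.

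If $f^*-cx^k>3\epsilon$, then (5) with $\alpha=1$ gives $R_k-R_{k+1}>\epsilon t_k$. If $v(x^k)>3\epsilon$, then $\Phi_\epsilon(x^k)\ge v(x^k)-2\epsilon>\epsilon$, and (5) with $\alpha=\epsilon$ gives $R_k-R_{k+1}>t_k\ge\epsilon t_k$. Summing over $I$, we find that $R_k$ decreases by more than 1, which is impossible. ∎

As an example, let $t_k=\tau k^{-\beta}$ with $\tau>0$. Up to factors depending only on $\tau$ and $\beta$, as $N\to\infty$,

$$E_N\asymp N^{-\min\{\beta/2,\ 1-\beta\}}\quad(0<\beta<1),\qquad\qquad E_N\asymp1/\log N\quad(\beta=1).$$

The lower bounds follow from (20). For the upper bounds, note that (19) holds as soon as the steps not exceeding $\epsilon^2/2$ among $t_1,\dots,t_N$ have sum at least $1/\epsilon$. Use the indices between $N/2$ and $N$ if $\beta<1$, and those between $\sqrt N$ and $N$ if $\beta=1$.

Thus the steps $k^{-1/2}$, familiar from the subgradient method, guarantee only the order $N^{-1/4}$ here. The steps $1/k$ of Fukushima's numerical example guarantee only $1/\log N$.

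## 6. CONCLUSION

Fukushima's algorithm needs no constraint qualification. Condition (4) characterizes the step sizes for which the conclusion of his theorem holds on all feasible problems with compact $X$. Among predetermined steps, the restarted sequence attains the best worst-case order $\sqrt{\log N/N}$ in the convex hull of the iterates, while nonincreasing infinite sequences cannot improve on $N^{-1/3}$.

The restriction to predetermined steps is essential for the lower bounds. Following Polyak's switching idea, take $t_k=\epsilon$ when $v(x^k)\le3\epsilon$ and $t_k=\epsilon^2$ otherwise. Lemma 1, with $\alpha=1$ or $\alpha=\epsilon$ respectively, gives $R_k-R_{k+1}>\epsilon^2$ whenever $e(x^k)>3\epsilon$. So error $3\epsilon$ is reached within $\lceil\epsilon^{-2}\rceil$ iterations, and the logarithm in Theorem 2 is the cost of fixing the steps in advance.

We have not shown that the whole sequence converges when $S^*$ has more than one point. We also leave open whether predetermined steps can make a single iterate, in place of a combination of two, attain the order $\sqrt{\log N/N}$.
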